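# Finding a well-centered face with order-optimal error by one quadratic program

Claude

*Autonomous unpublished manuscript*

## Abstract

In subset-separable nonnegative matrix factorization (NMF), the data lie in an unknown simplex whose vertices are found by intersecting faces. The central step is to recover the subspace $L$ of one face from $n$ noisy points, given a point that is well centered in that face. Ananthanarayanan gave a quadratic program (QP) for this step. Its guarantee requires noise below $\kappa\sigma_Y^2/(64n^{5/2})$, where $\sigma_Y$ measures the centering and $\kappa$ measures how sharply the face is exposed.

We give a different linearly constrained QP, which takes $\kappa$ and a noise bound $\epsilon$ as input. For $\epsilon\le\kappa\sigma_Y/50$, it finds $k=\dim L$ exactly and finds $L$ with error at most $11\epsilon/(\kappa\rho)$. Here $\rho\ge\sigma_Y/2$ is the inradius, about the center, of the data on the face. For $\kappa\le 1/2$ and faces of codimension two, we prove matching lower bounds. The tolerance is optimal up to a constant in terms of $\kappa$ and $\sigma_Y$. The error is optimal up to a constant for every configuration of points on the face, in the worst case over the other points and the noise.

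With additional constraints, the QP also tolerates noise $\kappa\rho/(22(k\log 2n)^{1/4})$. We show that low-degree polynomial tests cannot improve the exponent $1/4$.

## Notation

We write $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$th standard basis vector. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A matrix $A$ has $k$th largest singular value $\sigma_k(A)$ and pseudoinverse $A^+$. The orthogonal projection onto a subspace $L$ is $P_L$. The error of an estimate $\hat L$ is $\|P_{\hat L}-P_L\|$. When the dimensions agree, this equals $\|P_{\hat L^\perp}P_L\|$, the sine of the largest principal angle. Logarithms are natural.

# Chapter 1. Introduction

NMF explains each row of a nonnegative matrix $M$ as a mixture of a few hidden sources, $M\approx AW$. After normalization, the rows of $W$ are the vertices of a simplex that contains the noiseless data. Many provable algorithms assume separability, which means that each vertex is itself a data point. Ge and Zou [7] introduced the weaker condition of subset separability, under which each vertex is an intersection of faces that contain data. The most expensive part of their algorithm is finding those faces.

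## 1.1 The face-finding problem

We observe $n$ points in $\mathbb R^m$, each perturbed arbitrarily by at most $\epsilon$. The origin is well centered in one face, and we want the subspace $L$ spanned by that face. Two earlier guarantees are closest to ours. Their parameters are defined in Section 3.1 and Corollary 10.

- Ge and Zou [7, Theorem 5.1] treat a face with $d$ vertices by solving up to $d$ convex programs. Let $W$ have $r$ rows and smallest singular value at least $\beta$, and let $\gamma$ be their second-moment centering constant. They require $\epsilon\ll\beta\gamma/(d\sqrt r)$ and obtain error $O(\sqrt r\,\epsilon/(\beta\gamma))$. This is the best earlier error bound that we know for this step.

- Ananthanarayanan [2, Theorems 19 and 21, and Section 4.4] solves a single QP. Its solution separates points far from $L$ from points near $L$, and a singular value gap then gives $\dim L$. The noise allowed by (4.55) of [2] is less than
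$$\frac{\kappa\sigma_Y^2}{64\,n^{5/2}}.\tag{1.1}$$
The method needs $\sigma_Y$ as input, and no bound on the angle to $L$ is stated.

Other work beyond separability uses different hypotheses. Abdolali and Gillis [1] look for facets that contain many points, using mixed-integer programming. Barbarino, Gillis and Saha [3] prove robustness of minimum-volume NMF under an expanded sufficiently scattered condition. With exact data, finding the smallest face through a point is facial reduction, for which one linear program suffices [6].

## 1.2 Our contributions

Like [2], we solve one QP that contains a vector exposing the face. We also make the projection onto $L^\perp$ an unknown of the program. Assume that the origin is interior to the convex hull of the data on the face, and that $\epsilon$ and $\kappa$ are given.

1. **Noise tolerance.** Our QP tolerates $\epsilon\le\kappa\sigma_Y/50$ (Theorem 9). This removes $n^{5/2}$ and one power of $\sigma_Y$ from (1.1). Neither $\sigma_Y$ nor $k=\dim L$ is an input.

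2. **Error.** The error is at most $11\epsilon/(\kappa\rho)$, where $\rho$ is the inradius. In the setting of [7], we remove the factor $d$ from the tolerance and replace $\gamma$ in the error by $\rho\ge\gamma/4$. The inradius can be of order $\sqrt\gamma$ (Corollary 10).

3. **Lower bounds.** For every configuration on the face and every $\kappa\le1/2$, we build instances of codimension two on which no method has error below $\epsilon/(4\kappa\rho)$, provided $\epsilon\le\kappa\rho$. For $\epsilon\ge\kappa\rho$, no method can always determine $k$ (Theorem 13). Since $\rho\le\sqrt2\,\sigma_Y$ for a regular simplex, the tolerance in item 1 has the optimal order.

4. **Tolerance in terms of the inradius.** A larger QP comes within a factor $22\min\{\sqrt k,(k\log 2n)^{1/4}\}$ of the limit $\kappa\rho$ (Theorem 9). The exponent $1/4$ is best possible for low-degree polynomial tests (Theorem 15). We do not prove this for all polynomial-time algorithms.

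5. **Shape of the simplex.** If a bound $\nu$ on the condition number of the simplex is given in place of $\kappa$, one semidefinite program has tolerance $\sigma_Y/(12\nu)$ and error $6\nu\epsilon/\rho$ (Theorem 12).

Our programs are larger than the QP of [2], which has $m+3n$ variables and $6n$ constraints. Our smaller QP has $O(nm+m^2)$ variables and $O(nm)$ constraints.

**Structure of the paper:** Chapter 2 collects two tools. Chapter 3 gives the QP and the assumptions. Chapter 4 proves the recovery theorems, and Chapter 5 proves the lower bounds.

# Chapter 2. Preliminaries and Background

## 2.1 Linear description of norm constraints

The following result keeps all of our QP constraints linear.

**Theorem 1** (Ben-Tal and Nemirovski [4]). *For every $m$ and every $\delta\in(0,1/2]$, there is an explicit polyhedral cone $\Pi_{m,\delta}\subset\mathbb R^m\times\mathbb R$ such that*
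$$\|y\|\le t\ \Longrightarrow\ (y,t)\in\Pi_{m,\delta}\ \Longrightarrow\ \|y\|\le(1+\delta)t .$$
*It is described by $O(m\log(1/\delta))$ linear inequalities with $O(m\log(1/\delta))$ auxiliary variables.*

We write $\Pi=\Pi_{m,1/5}$.

## 2.2 Matrices close to a projection

For a symmetric matrix $N$, let $L(N)$ be the span of its eigenvectors with eigenvalue below $1/2$.

**Lemma 2.** *Let $N$ be symmetric, let $\dim L=k$, and put $\Delta=\|N-P_{L^\perp}\|_F$. Then*
$$\Delta^2=\|I-N\|_F^2-k+2\operatorname{tr}(NP_L).\tag{2.1}$$
*If $\Delta<1/2$, then $\dim L(N)=k$ and $\|P_{L(N)}-P_L\|\le2\|NP_L\|$. If in addition $N\succeq0$, then $\|P_{L(N)}-P_L\|^2\le2\|P_LNP_L\|$.*

*Proof.* Expanding the squared norm of $I-N=P_L-(N-P_{L^\perp})$ gives (2.1). If $\Delta<1/2$, Weyl's inequality shows that $k$ eigenvalues of $N$ are below $1/2$ and the others are above $1/2$. For a unit vector $u\in L$, expansion in the eigenvectors gives
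$$\|Nu\|\ge\tfrac12\|P_{L(N)^\perp}u\|.$$
When $N\succeq0$, it also gives $u^TNu\ge\frac12\|P_{L(N)^\perp}u\|^2$. Now maximize over $u$. ∎

# Chapter 3. QP formulation

The input consists of the observed points $\hat x_1,\dots,\hat x_n\in\mathbb R^m$ and two numbers $\epsilon\ge0$ and $\kappa\in(0,1]$. The unknowns are a symmetric matrix $N\in\mathbb R^{m\times m}$, a vector $p\in\mathbb R^m$ and scalars $s_i$. The **short QP** is
$$\begin{aligned}\min\quad&\|I-N\|_F^2\\ \text{subject to}\quad&(p,1)\in\Pi,\\ &s_i=p^T\hat x_i+2\epsilon&&\forall\, i\in[n],\\ &(\kappa N\hat x_i,\ s_i)\in\Pi&&\forall\, i\in[n].\end{aligned}\tag{3.1}$$
The **full QP** has further unknowns $q_1,\dots,q_n\in\mathbb R^m$ and further constraints
$$\begin{aligned}&(q_i,s_i)\in\Pi&&\forall\, i\in[n],\\ &\kappa^2\,|\hat x_j^TN\hat x_i|\le q_i^T\hat x_j+2\epsilon s_i&&\forall\, i,j\in[n].\end{aligned}\tag{3.2}$$
These add $O(n^2+nm)$ linear inequalities.

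The number $s_i$ is the height of the $i$th point above a hyperplane. The points on the face surround the origin, so their heights are small on average. The constraints then force $N$ to be small on $L$, while the objective pulls $N$ towards the identity on $L^\perp$.

Convex relaxation of a projection is a familiar device in robust subspace recovery [8]. The constraints (3.2) are obtained by multiplying pairs of valid inequalities, as in the reformulation-linearization technique [11].

## 3.1 Assumptions on the data points

The noiseless points $x_1,\dots,x_n$ satisfy $\|\hat x_i-x_i\|\le\epsilon$. The linear subspace $L$ has dimension $k\ge1$. We number the points so that $x_1,\dots,x_l$ are those lying in $L$.

- **(A1) Centering.** The origin is in the interior of $\operatorname{conv}\{x_1,\dots,x_l\}$ relative to $L$. The *inradius* $\rho$ is the radius of the largest ball of $L$ that is centered at the origin and contained in this hull.

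- **(A2) Exposure.** There is a vector $\hat p$ with $\|\hat p\|\le1$ and $\hat p^Tx_i\ge\kappa\operatorname{dist}(x_i,L)$ for all $i\in[n]$.

If the origin is set by subtracting a noisy center from the data, then $\epsilon$ should be doubled.

Call $\alpha\in\mathbb R^l$ *balanced* if $\alpha\ge0$, $\sum_i\alpha_i=1$ and $\sum_i\alpha_ix_i=0$. Sums involving such weights run over $[l]$. The well-centering assumption of [2] provides a balanced $\alpha$ with
$$\sigma_Y=\sigma_k(Y)>0,\qquad Y=[\alpha_1x_1,\dots,\alpha_lx_l].$$
This implies (A1), because the origin is then a positive combination of points that span $L$. Assumption (A2) is supplied by Lemma 15 of [2], with the same $\kappa$. Our assumptions therefore cover those of [2].

The analysis uses one more measure of centering.

**Definition 3.** Let $\omega$ be the largest number for which there are a balanced $\alpha$ and vectors $g_1,\dots,g_l\in L$ with
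$$\|g_i\|\le\alpha_i\quad\forall\, i\in[l],\qquad\sum_ix_ig_i^T=\omega P_L.\tag{3.3}$$

The maximum exists by compactness.

## 3.2 Lemmas

We assume (A1) and (A2) in this section and in Sections 4.1 and 4.2.

**Lemma 4.** *Both QPs have a feasible point with $N=P_{L^\perp}$. In particular, their optimal values are attained and are at most $k$.*

*Proof.* Take $p=\hat p$ and $q_i=s_i\hat p$. Then
$$s_i\ge\hat p^Tx_i+\epsilon\ge\kappa(\operatorname{dist}(x_i,L)+\epsilon)\ge\kappa\|P_{L^\perp}\hat x_i\|.$$
All the cone constraints follow. Also,
$$\kappa^2|\hat x_j^TP_{L^\perp}\hat x_i|\le s_is_j=q_i^T\hat x_j+2\epsilon s_i .$$
The objective value is $\|P_L\|_F^2=k$. The feasible matrices $N$ form a nonempty polyhedron, so one of them is nearest to $I$. ∎

**Lemma 5.** *For each unit vector $u\in L$, there are a balanced $\alpha$ and scalars $c_i$ with $|c_i|\le\alpha_i$ and $\rho u=\sum_ic_ix_i$.*

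*Proof.* Write $\rho u$ and $-\rho u$ as convex combinations of $x_1,\dots,x_l$, with weights $w$ and $w'$. Take $\alpha=(w+w')/2$ and $c=(w-w')/2$. ∎

**Lemma 6.** *The following bounds hold.*

1. *$\sigma_Y\le\omega\le2\rho$, whichever balanced weights define $Y$.*
2. *If $\|x_i\|\le1$ for $i\in[l]$, then $\omega\ge\sigma_k(\sum_i\alpha_ix_ix_i^T)$ for every balanced $\alpha$.*
3. *$\omega\ge\rho/\min\{k,\ 2\sqrt{k\log 2l}\}$.*

*Proof.* (1) We may assume $\sigma_Y>0$. Then $YY^+=P_L$, and each row of $Y^+$ is a vector of $L$ with norm at most $1/\sigma_Y$. Taking $g_i$ to be $\sigma_Y\alpha_i$ times the $i$th row shows $\omega\ge\sigma_Y$.

By the definition of $\rho$, some unit vector $u\in L$ has $u^Tx_i\le\rho$ for all $i\in[l]$. With $\alpha$ and $g_i$ from (3.3),
$$\omega=\sum_i(u^Tx_i)(g_i^Tu)\le\sum_i\alpha_i|u^Tx_i|=2\sum_i\alpha_i\max(u^Tx_i,0)\le2\rho .$$
The second equality holds because $\alpha$ is balanced.

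(2) Let $S=\sum_i\alpha_ix_ix_i^T$, and assume $\sigma_k(S)>0$. The vectors $g_i=\sigma_k(S)\alpha_iS^+x_i$ have norm at most $\alpha_i$, and $\sum_ix_ig_i^T=\sigma_k(S)P_L$.

(3) Identify $L$ with $\mathbb R^k$. Let $\mathcal T$ be the set of matrices $\sum_ix_ig_i^T$ for which $\|g_i\|\le\alpha_i$ holds with some balanced $\alpha$. This set is compact and convex. If $t>\omega$, then $tI\notin\mathcal T$. By separation, there is a nonzero matrix $Z$ with
$$t\operatorname{tr}Z>H,\qquad H:=\max_{T\in\mathcal T}\operatorname{tr}(ZT)=\max_{\alpha\text{ balanced}}\sum_i\alpha_i\|Zx_i\|.\tag{3.4}$$
Lemma 5 gives $\rho\|Z\|\le H$. Hence $H>0$ and $\operatorname{tr}Z\le kH/\rho$, so $t>\rho/k$.

For the other bound we use a randomization of the kind in [10]. Let $\xi\in\mathbb R^k$ be standard Gaussian, and put
$$\mu=\max_{i\in[l]:\,Zx_i\ne0}\frac{|\xi^TZx_i|}{\|Zx_i\|}.$$
Apply Lemma 5 to $u=Z^T\xi/\|Z^T\xi\|$, which is defined almost surely. This gives
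$$\rho\|Z^T\xi\|=\sum_ic_i\,\xi^TZx_i\le\mu H.\tag{3.5}$$
A standard Gaussian scalar $z$ has $\mathbb E e^{z^2/4}=\sqrt2$. Jensen's inequality therefore gives $e^{\mathbb E\mu^2/4}\le\sqrt2\,l$, and so $\mathbb E\mu^2\le4\log2l$. Squaring (3.5) and taking expectations yields $\rho^2\|Z\|_F^2\le4H^2\log2l$. Thus
$$\operatorname{tr}Z\le\sqrt k\,\|Z\|_F\le2H\sqrt{k\log2l}/\rho .$$
By (3.4), $t>\rho/(2\sqrt{k\log2l})$. Let $t$ decrease to $\omega$. ∎

# Chapter 4. Subspace recovery

By Lemma 2, we need to bound two quantities. The trace $\operatorname{tr}(NP_L)$ controls whether we find the right dimension. The norm $\|NP_L\|$ then controls the error.

## 4.1 Bounds at feasible points

**Theorem 7.** *Every feasible point of the short QP satisfies*
$$\|NP_L\|\le(4+\|N\|)\frac{\epsilon}{\kappa\rho},\qquad\operatorname{tr}(NP_L)\le(4+\|N\|)\frac{\epsilon}{\kappa\omega}.$$

*Proof.* Theorem 1 gives $\|p\|\le1.2$ and $\kappa\|N\hat x_i\|\le1.2s_i$. For every balanced $\alpha$,
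$$\sum_i\alpha_is_i=p^T\sum_i\alpha_i(\hat x_i-x_i)+2\epsilon\le3.2\epsilon.\tag{4.1}$$
Consequently,
$$\sum_i\alpha_i\|Nx_i\|\le\frac{1.2}{\kappa}\sum_i\alpha_is_i+\epsilon\|N\|\le(4+\|N\|)\frac\epsilon\kappa\qquad(\because(4.1),\ \kappa\le1).\tag{4.2}$$
For a unit vector $u\in L$, the weights of Lemma 5 give $\rho\|Nu\|\le\sum_i\alpha_i\|Nx_i\|$. The weights of (3.3) give
$$\omega\operatorname{tr}(NP_L)=\sum_ig_i^TNx_i\le\sum_i\alpha_i\|Nx_i\|.$$
Apply (4.2) in each case. ∎

The pair constraints let us use the centering twice, once for each index. The trace bound then becomes quadratic in the noise.

**Theorem 8.** *Every feasible point of the full QP satisfies*
$$\operatorname{tr}(NP_L)\le(19+\|N\|)\frac{\epsilon^2}{\kappa^2\rho\,\omega}.$$

*Proof.* Fix $i$. We have $\|q_i\|\le1.2s_i$ and $\kappa^2\|N\hat x_i\|\le1.2s_i$. Replacing $\hat x_j$ by $x_j$ therefore changes each side of the pair constraint by at most $1.2\epsilon s_i$. Hence
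$$\kappa^2|x_j^TN\hat x_i|\le q_i^Tx_j+4.4\,\epsilon s_i\qquad\forall\, j .$$
Let $u\in L$ be a unit vector. Average these inequalities over $j$ with the balanced weights of Lemma 5. The terms $q_i^Tx_j$ cancel, leaving $\kappa^2\rho|u^TN\hat x_i|\le4.4\epsilon s_i$. Since $u$ is arbitrary,
$$\|P_LN\hat x_i\|\le\frac{4.4\,\epsilon s_i}{\kappa^2\rho}.$$
The matrix $N$ is symmetric, so $\|P_LN\|=\|NP_L\|$. Therefore
$$\|P_LNx_i\|\le\frac{4.4\,\epsilon s_i}{\kappa^2\rho}+(4+\|N\|)\frac{\epsilon^2}{\kappa\rho}\qquad(\because\text{Theorem 7}).$$
Now take $\alpha$ and $g_i$ from (3.3). Since $g_i\in L$,
$$\omega\operatorname{tr}(NP_L)=\sum_ig_i^TNx_i\le\sum_i\alpha_i\|P_LNx_i\|\le(4.4\cdot3.2+4+\|N\|)\frac{\epsilon^2}{\kappa^2\rho}\qquad(\because(4.1)).$$
Finally, $4.4\cdot3.2+4<19$. ∎

## 4.2 Recovery from noisy data

**Theorem 9** (Main theorem). *Assume (A1) and (A2). Suppose that either*

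*(a) $N$ is optimal for the short QP and $\epsilon\le\kappa\omega/50$, or*

*(b) $N$ is optimal for the full QP and $\epsilon\le\kappa\sqrt{\rho\omega}/15$.*

*Then $\hat L=L(N)$ has dimension $k$, and*
$$\|P_{\hat L}-P_L\|\le\frac{11\,\epsilon}{\kappa\rho}.\tag{4.3}$$
*The noise condition in (a) holds whenever $\epsilon\le\kappa\sigma_Y/50$. The noise condition in (b) holds whenever*
$$\epsilon\le\frac{\kappa}{22}\max\Big\{\sigma_Y,\ \frac{\rho}{\sqrt k},\ \frac{\rho}{(k\log2n)^{1/4}}\Big\}.\tag{4.4}$$
*The optimizer may be replaced by any feasible point with objective value at most $k+1/40$.*

*Proof.* By Lemma 4, it is enough to treat a feasible point with objective value at most $k+1/40$. Let $\Delta=\|N-P_{L^\perp}\|_F$. Then $\|N\|\le1+\Delta$, and (2.1) gives
$$\Delta^2\le2\operatorname{tr}(NP_L)+1/40 .$$
In case (a), Theorem 7 bounds the right side by $(5+\Delta)/25+1/40$. In case (b), Theorem 8 bounds it by $2(20+\Delta)/225+1/40$. In both cases,
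$$\Delta(\Delta-0.04)\le0.225 .$$
If $\Delta\ge1/2$, the left side is at least $0.23$. Hence $\Delta<1/2$ and $\|N\|<3/2$. Lemma 2 and Theorem 7 now give $\dim\hat L=k$ and
$$\|P_{\hat L}-P_L\|\le2\|NP_L\|\le11\epsilon/(\kappa\rho).$$

For the sufficient conditions, Lemma 6 gives $\omega\ge\sigma_Y$ and
$$\sqrt{\rho\omega}\ge\max\Big\{\frac{\sigma_Y}{\sqrt2},\ \frac{\rho}{\sqrt k},\ \frac{\rho}{\sqrt2\,(k\log2n)^{1/4}}\Big\}.$$
It remains to note that $15\sqrt2<22$. ∎

For noiseless data, (4.3) gives $\hat L=L$. In terms of the parameters of [2], the error is at most $22\epsilon/(\kappa\sigma_Y)$.

**Remark:** A linear program has the same guarantee, a possibility raised in [2, Section 5.2]. Keep the constraints of either QP, and minimize $t$ subject to $(I-N,t)\in\Pi_{m^2,\delta}$ with $\delta=1/(100m)$. Lemma 4 gives $t\le\sqrt k$ at the optimum. Hence $\|I-N\|_F^2\le(1+\delta)^2k\le k+1/40$, and Theorem 9 applies.

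We next state the result in the setting and error metric of Ge and Zou.

**Corollary 10.** *Let $W\in\mathbb R^{r\times m}$ have rows of norm at most 1, with $\sigma_r(W)\ge\beta>0$. Let $y_0,\dots,y_n$ lie in the convex hull of its rows and be observed with noise at most $\epsilon$. Let $L$ be the span of the rows indexed by $S\subset[r]$, where $|S|=d$. Suppose that $y_0\in L$ is a convex combination $\sum_{i\ge1}w_iy_i$ with $\sigma_d(\sum_iw_iy_iy_i^T)\ge\gamma>0$.*

*Apply the short QP, with $\kappa=\beta/\sqrt r$, to the observations of $-y_0,y_1,\dots,y_n$. Let $\rho$ be the inradius in $L$ of this list. If $\epsilon\le\beta\gamma/(100\sqrt r)$, then $\dim\hat L=d$ and*
$$\|P_{\hat L}-P_L\|\le\frac{11\sqrt r\,\epsilon}{\beta\rho}\le\frac{44\sqrt r\,\epsilon}{\beta\gamma}.$$

*Proof.* The rows of $W$ are independent, so every $y_i$ with $w_i>0$ lies in $L$. Give weight $1/2$ to $-y_0$ and weight $w_i/2$ to $y_i$. These weights are balanced and their support spans $L$, so (A1) holds. Lemma 6 gives $\omega\ge\gamma/2$ and $\rho\ge\gamma/4$.

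Let $f$ be $W^+$ applied to the indicator vector of $[r]\setminus S$. Then $\|f\|\le\sqrt r/\beta$. For $y=W^Ta$ with $a\ge0$,
$$f^Ty=\sum_{j\notin S}a_j\ge\operatorname{dist}(y,L).$$
Also $f^T(-y_0)=0$. Thus $\hat p=\kappa f$ satisfies (A2), and Theorem 9(a) applies. ∎

The gain from using $\rho$ can be unbounded even when $d=2$. Take $W=I$, and in the first two coordinates let $y_0=(\frac12,\frac12)$ and $y_{1,2}=(\frac12\pm t,\frac12\mp t)$, with $t$ small. Then $\gamma=2t^2$, while $\rho$ and $\sigma_Y$ are of order $t$. For fixed $r$, Theorem 9 has tolerance of order $t$ and error $O(\epsilon/t)$. The corresponding bounds of [7] are of order $t^2$ and $\epsilon/t^2$.

## 4.3 Post processing

Theorems 19 and 21 of [2] give a test that flags every point at distance at least $\eta$ from $L$, and no point at distance less than $\eta'$. There the ratio $\eta/\eta'$ is $32n/\kappa$. We obtain the ratio 2.

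**Corollary 11.** *Under the hypotheses of Theorem 9, suppose that $\|\hat x_i\|\le2$. For every $\eta\ge88\epsilon/(\kappa\rho)$,*
$$\operatorname{dist}(\hat x_i,L)\ge\eta\ \Longrightarrow\ \operatorname{dist}(\hat x_i,\hat L)\ge\tfrac34\eta\ \Longrightarrow\ \operatorname{dist}(\hat x_i,L)\ge\tfrac12\eta .$$

*Proof.* By (4.3), the distances to $L$ and to $\hat L$ differ by at most $22\epsilon/(\kappa\rho)\le\eta/4$. ∎

## 4.4 Dependence on the shape of the simplex

Suppose, as in [2], that the noiseless data lie in a simplex with vertices $v_1,\dots,v_{m+1}\in\mathbb R^m$. Suppose also that $L$ is the affine hull of $v_1,\dots,v_{k+1}$, with $k<m$. Put
$$\bar V=[v_2-v_1,\dots,v_{m+1}-v_1],\qquad\kappa_{\rm cond}=\|\bar V\|\,\|\bar V^{-1}\|.$$
Let $F$ be $\|\bar V\|$ times the last $m-k$ rows of $\bar V^{-1}$. Then
$$\|F\|\le\kappa_{\rm cond},\qquad\|Fx\|\ge\operatorname{dist}(x,L)\quad\forall\, x\in\mathbb R^m,\qquad Fx_i\ge0\quad\forall\, i\in[n].\tag{4.5}$$
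The second property holds because the first $k$ columns of $\bar V$ span $L$. For the third, $Fx_i=F(x_i-v_1)$ is a positive multiple of a list of barycentric coordinates of $x_i$.

Summing the rows of $F$ and rescaling shows that (A2) holds with $\kappa=1/(\kappa_{\rm cond}\sqrt{m-k})$. We can avoid the factor $\sqrt{m-k}$ by using the fact that the vectors $Fx_i$ have nonnegative inner products.

Let $\nu\ge\kappa_{\rm cond}$ be given, and put $b_i=(\hat x_i,e_i)\in\mathbb R^{m+n}$. The unknowns are a symmetric $m\times m$ matrix $N$ and a symmetric matrix $G$ of order $m+n$. Write $G_0$ for the leading $m\times m$ block of $G$. Consider the semidefinite program
$$\begin{aligned}\min\quad&\|I-N\|_F^2\\ \text{subject to}\quad&G\succeq0,\qquad0\preceq N\preceq G_0\preceq\nu^2I,\\ &G_{m+i,m+i}\le\nu^2\epsilon^2,\qquad b_i^TGb_j\ge0\qquad\forall\, i,j\in[n].\end{aligned}\tag{4.6}$$

**Theorem 12.** *In this setting, assume (A1) and $\epsilon\le\omega/(12\nu)$. In particular, $\epsilon\le\sigma_Y/(12\nu)$ suffices. If $N$ is optimal for (4.6), then $\dim L(N)=k$ and $\|P_{L(N)}-P_L\|\le6\nu\epsilon/\rho$.*

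*Proof.* By (4.5), the matrix $N=P_{L^\perp}$ is feasible together with the Gram matrix of the columns of
$$[F,\ F(x_1-\hat x_1),\dots,F(x_n-\hat x_n)].$$
The feasible set is compact, so an optimizer exists and has value at most $k$.

At an optimizer, write $G=B^TB$. Let $B_0$ consist of the first $m$ columns of $B$, and put $z_i=Bb_i$. The constraints give $z_i^Tz_j\ge0$ and $\|z_i-B_0x_i\|\le2\nu\epsilon$.

Let $\alpha$ be balanced, and let $h_i$ be vectors of a common dimension with $\|h_i\|\le\alpha_i$. Then
$$\Big\|\sum_iz_ih_i^T\Big\|_F^2=\sum_{i,j}(z_i^Tz_j)(h_i^Th_j)\le\Big\|\sum_i\alpha_iz_i\Big\|^2=\Big\|\sum_i\alpha_i(z_i-B_0x_i)\Big\|^2\le(2\nu\epsilon)^2 .$$
The triangle inequality gives $\|\sum_iB_0x_ih_i^T\|_F\le4\nu\epsilon$. Apply this first to the vectors $g_i$ of (3.3), and then to the scalars $c_i$ of Lemma 5. We obtain
$$\|B_0P_L\|_F\le4\nu\epsilon/\omega\le1/3,\qquad\|B_0P_L\|\le4\nu\epsilon/\rho .$$
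Since $N\preceq B_0^TB_0$, we have $\operatorname{tr}(NP_L)\le1/9$. Thus (2.1) gives $\Delta^2\le2/9<1/4$. The last part of Lemma 2 bounds the error by $\sqrt2\,\|B_0P_L\|\le6\nu\epsilon/\rho$. ∎

## 4.5 Summary

**Algorithm 1** Finding one well-centered face

1. **Input:** Points $\hat x_1,\dots,\hat x_n$, a noise bound $\epsilon$, and a constant $\kappa$ for which (A2) holds.
2. Find a feasible point of the short or the full QP whose value is within $1/40$ of the optimum.
3. Compute the eigenvectors of $N$ with eigenvalue below $1/2$.
4. **Output:** Their number, as the dimension of the face, and their span $\hat L$.

If $\sigma_Y$ is known and $\epsilon$ is not, as in [2], one can use the bound (1.1) as the input $\epsilon$.

# Chapter 5. Lower Bounds and Conclusions

## 5.1 Limits for all methods

An *instance* is a list of noiseless points together with a subspace, satisfying (A1) and (A2). Fix any finite list $C\subset\mathbb R^k$ whose convex hull has the origin in its interior. Let $\rho$ be its inradius, and let $\sigma_Y$ be given by any balanced weights. An instance has *type $C$* if its points on the subspace are the image of $C$ under a linear isometry. Two instances are *indistinguishable* if noise of size at most $\epsilon$ can give them the same observations.

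**Theorem 13.** *Let $0<\kappa\le1/2$. The following instances exist in $\mathbb R^{k+2}$.*

1. *If $0<\epsilon\le\kappa\rho$, there are two indistinguishable instances of type $C$ whose subspaces satisfy $\|P_L-P_{L'}\|=\epsilon/(2\kappa\rho)$. Any estimate has error at least $\epsilon/(4\kappa\rho)$ on one of them.*
2. *If $\epsilon\ge\kappa\rho$, an instance of type $C$ is indistinguishable from an instance whose subspace has dimension $k+1$. The latter has inradius at least $\rho/\sqrt2$ and well-centering constant at least $\sigma_Y/6$.*

*Each of these instances lies in a simplex with $\kappa_{\rm cond}\le1/\kappa$, and its subspace is the affine hull of a face.*

*Proof.* Let $e=e_{k+2}$.

(1) Choose orthonormal coordinates in which $C$ consists of points $(y_i,t_i)\in\mathbb R^{k-1}\times\mathbb R$ with $t_i\ge-\rho$. Choose unit vectors $u,u'\in\mathbb R^2$ at an acute angle $\psi$ with $\sin\psi=\epsilon/(2\kappa\rho)$. Put
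$$a_i=(y_i,t_iu,0),\qquad a_i'=(y_i,t_iu',0).$$
The observations are the points $a_i+\epsilon e$ and $a_i'+\epsilon e$.

The first instance has points $a_i$ and $a_i'+2\epsilon e$, with $L=\operatorname{span}\{a_i\}$. The second has points $a_i+2\epsilon e$ and $a_i'$, with $L'=\operatorname{span}\{a_i'\}$. Both have type $C$, and $\|P_L-P_{L'}\|=\sin\psi$.

By symmetry, it is enough to verify (A2) for the first instance. In suitable orthonormal coordinates of the plane $L^\perp$, the points outside $L$ project to $(t_i\sin\psi,2\epsilon)$. Their first coordinates are at least $-\epsilon/(2\kappa)$. They therefore lie in the cone generated by $(1,0)$ and $(-1,4\kappa)$.

Take $\hat p=(\kappa,\sqrt{1-\kappa^2})$ in these coordinates. Both generators belong to the convex cone $\{z:\hat p^Tz\ge\kappa\|z\|\}$. This is immediate for the first. For the second it follows from
$$4\sqrt{1-\kappa^2}-1\ge2\sqrt3-1>\sqrt5\ge\sqrt{1+16\kappa^2}.$$
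Thus (A2) holds.

(2) Observe the points of $C\times\{0\}\times\{0\}$ and the two points $(0,\pm\rho,\kappa\rho)$.

In the first instance, the two extra points are $(0,\pm\rho,2\kappa\rho)$ and $L=\mathbb R^k\times\{0\}\times\{0\}$. Assumption (A2) holds with $\hat p=e$, since $2\ge\sqrt{1+4\kappa^2}$.

In the second instance, they are $(0,\pm\rho,0)$ and the subspace is $e^\perp$. All points lie in this subspace, so (A2) holds. Their hull contains every $(y,t,0)$ with $\|y\|+|t|\le\rho$, so the inradius is at least $\rho/\sqrt2$. Halve the weights on $C$, and give weight $1/4$ to each extra point. The resulting well-centering constant is
$$\min\{\sigma_Y/2,\ \sqrt2\rho/4\}\ge\sigma_Y/6\qquad(\because\text{Lemma 6}).$$

It remains to construct the simplices. In the three instances of codimension two, the projections onto the orthogonal complement lie in the cone $\{z:\hat p^Tz\ge\kappa\|z\|\}$. After a rotation, its unit generators are $(\pm\sqrt{1-\kappa^2},\kappa)$. Let the columns of $U$ be an orthonormal basis of the subspace, followed by these generators. The singular values of $U$ are $1$, $\sqrt2\kappa$ and $\sqrt{2-2\kappa^2}$, so its condition number is at most $1/\kappa$. In the remaining instance, use the single generator $e$, so that $U$ is orthogonal.

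Let $v_1$ be $-R$ times the sum of the basis vectors of the subspace, and let $\bar V=R^2U$. For large $R$, each $x_i-v_1$ is a nonnegative combination of the columns of $U$, with coefficient sum $O(R)\le R^2$. The resulting simplex therefore contains the data. ∎

To match the conventions of [2], add an unperturbed point at the origin and divide all lengths by $\|\bar V\|$. This leaves $\epsilon/\rho$ and $\epsilon/\sigma_Y$ unchanged.

Now let $C$ be the vertices of a regular simplex on the unit sphere, with equal weights. Then $\rho=1/k$ and $\sigma_Y=1/\sqrt{k(k+1)}$, so $\rho\le\sqrt2\,\sigma_Y$. Hence, for every $k$, the tolerance $\kappa\sigma_Y/50$ cannot be improved by more than an absolute constant. Taking $\kappa=1/\nu$ gives the same conclusion for the tolerance $\sigma_Y/(12\nu)$ and the error in Theorem 12, when $\nu\ge2$.

If computation is unrestricted, $\kappa\rho$ is the correct order of the noise threshold.

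**Lemma 14.** *Suppose that two indistinguishable instances have inradius at least $\rho$, and that $\epsilon<\kappa\rho/4$. Then their subspaces have equal dimension, and $\|P_L-P_{L'}\|\le4\epsilon/(\kappa\rho)$.*

*Proof.* Use primes for the second instance, so that $\|x_i-x_i'\|\le2\epsilon$. For a unit vector $u\in L$, Lemma 5 gives balanced weights with
$$\rho\operatorname{dist}(u,L')\le\sum_i\alpha_i\operatorname{dist}(x_i,L')\le2\epsilon+\frac1\kappa\,\hat p'^{\,T}\sum_i\alpha_i(x_i'-x_i)\le\frac{4\epsilon}\kappa .$$
Thus $\operatorname{dist}(u,L')\le4\epsilon/(\kappa\rho)<1$. It follows that $P_{L'}$ is injective on $L$, so $\dim L\le\dim L'$. Exchange the two instances to finish. ∎

## 5.2 Limits for low-degree tests

A gap remains between the tolerance (4.4) and the threshold $\kappa\rho$. We show that it cannot be closed by tests that compare the means of a low-degree polynomial. This is a restricted model of computation, commonly used as evidence of hardness. The calculation follows Mao and Wein [9, Section 6], who treat sparse vectors planted in a random subspace. We choose a one-sided planted distribution, which produces a face.

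**Theorem 15.** *There is an absolute integer constant $C_0$ with the following property. Fix $\zeta\in(0,1/4)$, and let $n=C_0m$ and $\epsilon=m^{\zeta-1/4}$. There are distributions $\mathbb Q$ and $\mathbb P$ on lists of $n$ points in $\mathbb R^m$ such that, as $m\to\infty$:*

1. *With probability tending to 1, the list is an observation, with noise at most $\epsilon$, of an instance with $\kappa=1$ and $\rho\ge1$. Its subspace has dimension $m$ under $\mathbb Q$ and $m-1$ under $\mathbb P$.*
2. *Uniformly over polynomials $f$ of degree at most $D=m^\zeta$ in the observations,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O(m^{-\zeta/4})\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Appending a zero coordinate makes both subspaces proper.

*Proof.* Under $\mathbb Q$, the points are independent standard Gaussians and there is no noise.

To define $\mathbb P$, put $b=\epsilon/2$. Let $a_0$ equal $-b$ with probability $1/(1+b^2)$, and $1/b$ otherwise. Let $U$ be independent and uniform on $[-1,1]$, and set
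$$a=\frac{a_0+bU}{\sqrt{1+b^2/3}}.$$
Then $a$ has mean 0 and variance 1. With probability at least $4/5$ it lies in $[-\epsilon,0]$. Otherwise $0<a\le B$, where $B=4/\epsilon$.

Draw a uniform unit vector $v$. Given $v$, draw independent standard Gaussians $z_i$ in $v^\perp$ and independent copies $a_1,\dots,a_n$ of $a$. Set
$$\hat x_i=z_i+a_iv,\qquad x_i=z_i+\max(a_i,0)\,v .$$
The noise is at most $\epsilon$, and (A2) holds with $L=v^\perp$, $\hat p=v$ and $\kappa=1$.

(1) Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the net theorem [5], there is an absolute integer $C_1$ such that $C_1m$ independent samples meet every halfspace of probability at least $0.15$, with probability tending to 1. For a unit vector $u$, the halfspace $\{x:u^Tx\ge1\}$ has Gaussian measure above $0.15$. The convex hull of such a Gaussian sample therefore contains the unit ball.

Take $C_0=2C_1$. Under $\mathbb P$, at least $n/2$ of the $x_i$ lie in $L$, with probability tending to 1. Conditionally on $v$ and the $a_i$, they are independent standard Gaussians in $L$. Hence $\rho\ge1$ with probability tending to 1 under both distributions.

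(2) Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb Eh_j(a)$. Then $c_0=1$ and $c_1=c_2=0$. The recurrence
$$\sqrt{j+1}\,h_{j+1}(t)=t\,h_j(t)-\sqrt j\,h_{j-1}(t)$$
shows that the absolute values of the coefficients of $h_j$ sum to at most $2^j$. For $j\ge2$ and $0\le s\le j$, we have $\mathbb E|a|^s\le B^{j-2}$. Hence $|c_j|\le2^jB^{j-2}$ for $j\ge3$.

For multi-indices $J=(J_1,\dots,J_n)$ with $|J|=\sum_iJ_i$, define
$$R=\mathbb E_v\sum_{|J|\le D}\ \prod_{i=1}^nc_{J_i}h_{J_i}(v^T\hat x_i).$$
Then $\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}[Rf]$ whenever $\deg f\le D$. To check this, fix $v$ and expand $f$ in products of Hermite polynomials, using an orthonormal basis that contains $v$. In particular $\mathbb E_{\mathbb Q}R=1$, and the Cauchy–Schwarz inequality gives
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le(\mathbb E_{\mathbb Q}R^2-1)\operatorname{Var}_{\mathbb Q}f.\tag{5.1}$$

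Let $v'$ be an independent copy of $v$. For a standard Gaussian vector $x$, the expectation over $x$ of $h_j(v^Tx)h_{j'}(v'^Tx)$ is $(v^Tv')^j$ if $j=j'$, and zero otherwise. This gives the formula of [9, Lemma 6.4],
$$\mathbb E_{\mathbb Q}R^2=\sum_{|J|\le D}\mathbb E\big[(v^Tv')^{|J|}\big]\prod_ic_{J_i}^2 .$$
Odd moments of $v^Tv'$ vanish. An even moment of order $s\le D$ is at most $(s-1)!!/m^{s/2}\le(D/m)^{s/2}$.

Put $\theta=4B^2\sqrt{D/m}=64m^{-3\zeta/2}$. For large $m$ we have $\theta\le1/2$, and so
$$\mathbb E_{\mathbb Q}R^2\le\Big(1+B^{-4}\sum_{j\ge3}\theta^j\Big)^n\le\exp(2n\theta^3/B^4)=\exp(32C_0\theta D)=1+O(m^{-\zeta/2}).$$
Substituting this into (5.1) completes the proof. ∎

## 5.3 Conclusions

Given $\epsilon$ and $\kappa$, one linearly constrained QP recovers a well-centered face at noise level $\kappa\sigma_Y/50$, with error at most $11\epsilon/(\kappa\rho)$. Neither bound has any further dependence on the number of points or the dimensions. The instances of Theorem 13 match both up to absolute constants.

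Two questions remain. Theorem 15 concerns low-degree tests only, so it does not exclude an efficient face-finding method of another kind at noise of order $\kappa\rho$. We also do not know whether a QP with only $O(m+n)$ variables can attain our bounds. The results here are theoretical, and we have not tested the programs numerically.
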